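\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{One Sum Is Enough: A Short Proof of the Cone Effect\\ in Random ReLU Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Liang, Zhang, Kwon, Yeung and Zou that a wide, randomly initialized ReLU layer raises the cosine similarity of two inputs with high probability. Earlier arguments estimate an inner product and two norms, carry the errors through a quotient, and compare the result with the input cosine. We show that it is enough to find the sign of one sum of i.i.d.\ variables. The hypothesis of the theorem appears directly as a positive lower bound on their mean, and one use of Chebyshev's inequality ends the proof. The same sum gives a failure probability of at most $36/d$ at width $d$ for any two distinct unit inputs. The method also proves the companion theorem on the variance caused by initialization.
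\end{abstract}

\section{Introduction}

A randomly initialized deep network tends to send different inputs in similar directions. Liang et al.~\cite{liang} used this \emph{cone effect} to explain why the two encoders of a multi-modal model occupy separate regions of their common embedding space before training begins. Their main theorem concerns one ReLU layer with Gaussian weights and biases. If two inputs have norm ratio $r$ and cosine similarity below $2/(r+1/r)$, then a layer of width $d$ raises that similarity with probability $1-O(1/d)$.

The conclusion only asks on which side of a threshold the output cosine falls, and this can be decided without estimating the cosine. Our proof has three parts. \textbf{(1)} The output cosine exceeds the threshold whenever a certain quadratic form, summed over the neurons, is positive. \textbf{(2)} Before the ReLU, the form has positive mean exactly when the hypothesis holds. \textbf{(3)} By symmetry, the ReLU keeps at least half of this mean. Part (3) uses the sign-flip idea of \cite{liang}, which we prove again in two lines. The simplification comes from parts (1) and (2).

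Our \textbf{contributions} are:
\begin{enumerate}
\item A self-contained proof of the full theorem. It needs no concentration of norms, no tolerance parameters, no error analysis of a quotient and no kernel formula.
\item Three refinements read off from the same sum: a constant independent of the angle for unit inputs, an exponential tail, and non-Gaussian weights.
\item A short proof of the variance theorem of \cite{liang} from the same quadratic form.
\end{enumerate}

\section{A Quadratic Form Detects the Cone Effect}

\paragraph{From a cosine to a sum.}
For $c,s,t\in\R$, put
\[
Q_c(s,t):=2st-c(s^2+t^2).
\]
For vectors $p,q$ and $c\ge0$, the AM--GM inequality gives $\sum_k Q_c(p_k,q_k)\le 2(p^Tq-c\norm p\norm q)$. A positive sum therefore certifies that the cosine similarity of $p$ and $q$ is above $c$.

\paragraph{Where does the hypothesis come from?}
We may rescale each output of the layer before applying this test. We divide it by the norm of its own \emph{input}, and take $c$ to be the cosine of the inputs $u,v$. Before the ReLU, the weights then contribute $2c-c(1+1)=0$ to the mean of the sum. The biases contribute
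\[
Q_c\Big(\frac1{\norm u},\frac1{\norm v}\Big)=\frac{2-c(r+1/r)}{\norm u\norm v},
\qquad r=\frac{\norm u}{\norm v}.
\]
This is positive if and only if $c<2/(r+1/r)$.

\section{Theoretical analysis}

Write $\phi(x)=\max(x,0)$, applied to vectors entry by entry, and $\cos(u,v)=u^Tv/(\norm u\norm v)$ for nonzero $u,v$. A \emph{random layer of width $d$} is the map $x\mapsto\phi(\W x+\bb)$, where the entries of $\W\in\R^{d\times d_{\mathrm{in}}}$ and $\bb\in\R^d$ are independent $\mathcal N(0,1/d)$ variables. All proofs are in Appendix~\ref{app}.

\paragraph{One layer raises the cosine.}
The main result is Theorem~1 of \cite{liang}.

\begin{theorem}[Monotonicity of cosine similarity]\label{thm:main}
Fix nonzero $u,v\in\R^{d_{\mathrm{in}}}$, put $r=\norm u/\norm v$, and assume $\cos(u,v)<\big(\frac12(r+\frac1r)\big)^{-1}$. There is a constant $C$, depending only on $\norm u$, $\norm v$ and $\cos(u,v)$, with the following property. For a random layer of any width $d$, with probability at least $1-C/d$, both outputs are nonzero and
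\[
\cos\big(\phi(\W u+\bb),\phi(\W v+\bb)\big)>\cos(u,v).
\]
\end{theorem}

We call the complementary event \emph{failure}. The constant in \cite{liang} also depends on the inputs, through the choice of a tolerance $\epsilon$ in the proof. An example at the end of Appendix~\ref{app} shows that some dependence is unavoidable. For unit inputs, however, the original bound grows at least like $(1-\cos(u,v))^{-2}$ as the inputs approach each other, and our proof removes this loss.

\begin{corollary}[Refinements]\label{cor}
Under the hypothesis of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(a)] If $\norm u=\norm v=1$, one can take $C=36$.
\item[(b)] The failure probability is at most $2\rho^d$ for some $\rho=\rho(u,v)<1$.
\item[(c)] The bound $C/d$ also holds if the entries of $\sqrt d\,\W$ and $\sqrt d\,\bb$ are i.i.d.\ from any fixed symmetric law with variance one and finite fourth moment. Here $C$ depends on $u$, $v$ and the law.
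\end{enumerate}
\end{corollary}

\paragraph{Variance caused by initialization.}
Let $h^{(0)}(U)=U$ be a random unit vector, and let $h^{(l)}(U)=\phi(\W^{(l)}h^{(l-1)}(U)+\bb^{(l)})$ for $1\le l\le L$. These are random layers of widths $d^{(l)}$, independent of one another and of $U$. Let $\Theta$ collect their weights and biases.

\begin{theorem}[Variance due to initialization]\label{thm:var}
Put $\beta=1-\E\big[\mathrm{tr}\,\Var[h^{(L-1)}(U)\mid\Theta]\big]$. For every output coordinate $k$,
\[
\frac{\Var\big[\E[h^{(L)}(U)_k\mid\Theta]\big]}{\Var[h^{(L)}(U)_k]}\ge\beta .
\]
\end{theorem}

Thus, when the previous layer varies little with the data, most of the variance comes from the initialization. This contains Theorem~2 of \cite{liang} in its detailed form (their Theorem~4), which assumes that the trace itself equals $1-\beta$.

\section{Related Work}

\paragraph{Cone Effect}
The closest work is the original proof~\cite{liang}. It first bounds the expected inner product of the outputs by flipping the signs of the parameters (Lemma~3 there); our Lemma~\ref{lem} is a reformulation of that step. It then concentrates the inner product and both norms, passes to reciprocal square roots, and multiplies the estimates. Finally it proves
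\begin{equation}\label{eq:old}
\frac{1+u^Tv}{\sqrt{1+\norm u^2}\sqrt{1+\norm v^2}}>\cos(u,v)
\end{equation}
and fits the tolerances into the gap. We replace everything after the sign flip by one mean and one tail bound. Restrepo et al.~\cite{restrepo} recently drew on the theorem in a study of medical vision--language models.

\paragraph{Angles in Random ReLU Networks}
Without biases, the output cosine at infinite width is given by the arc-cosine kernel of Cho and Saul~\cite{cho}; see also \cite{daniely,giryes}. Li et al.~\cite{li} use this kernel to explain contraction in randomly initialized transformers. At finite width, Nachum et al.~\cite{nachum} prove a lower bound on the expected inner product and exponential concentration of the cosine for convolutional layers. Finer results on angles appear in \cite{buchanan,jakub}.

This literature offers a second route to Theorem~\ref{thm:main}: absorb the bias as an extra input coordinate, bound the kernel from below, and concentrate the cosine. That route also gives an exponential tail, so we claim no novelty for the rate in Corollary~\ref{cor}(b). It still requires control of a random quotient and the comparison~\eqref{eq:old}.

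\paragraph{Clearing Denominators}
Turning an event about a ratio into an event about one sum is a classical device. It appears in Fieller's confidence intervals~\cite{fieller} and in Dasgupta and Gupta's proof of the Johnson--Lindenstrauss lemma~\cite{dasgupta}. We combine it with AM--GM and with the scaling that cancels the contribution of the weights. We know of no earlier proof of Theorem~\ref{thm:main} along these lines.

\section{Discussion}

Both theorems come from one inequality for $Q_c$, used at $c=\cos(u,v)$ in the first and at $c=1$ in the second. The proof also explains the threshold $2/(r+1/r)$: it is where the contribution of the bias changes sign. The argument discards the further gain from neurons that are active on only one of the two inputs. Keeping that gain would be the natural way to study inputs beyond the threshold.

\appendix
\section{Proofs}\label{app}

We begin with the effect of the ReLU on $Q_c(s,t)=2st-c(s^2+t^2)$.

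\begin{lemma}\label{lem}
If $S,T$ are square integrable and $(S,T)$ has the same law as $(-S,-T)$, then $2\,\E\,Q_c(\phi(S),\phi(T))\ge\E\,Q_c(S,T)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem}]
Since $\phi(s)\phi(t)+\phi(-s)\phi(-t)=\max(st,0)\ge st$ and $\phi(s)^2+\phi(-s)^2=s^2$,
\[
Q_c(\phi(S),\phi(T))+Q_c(\phi(-S),\phi(-T))\ge Q_c(S,T).
\]
The two terms on the left have the same mean.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c=\cos(u,v)$. The outputs have nonnegative entries, so for $c<0$ failure requires one of them to vanish. This has probability at most $2\cdot2^{-d}\le1/d$. Now let $c\ge0$, and set
\[
X=\frac{\sqrt d\,(\W u+\bb)}{\norm u},\qquad
Y=\frac{\sqrt d\,(\W v+\bb)}{\norm v},\qquad
Z_k=Q_c(\phi(X_k),\phi(Y_k)).
\]

[Step 1] The pairs $(X_k,Y_k)$ are i.i.d.\ centered Gaussian vectors with
\[
\E X_k^2=1+\frac1{\norm u^2},\qquad \E Y_k^2=1+\frac1{\norm v^2},\qquad \E X_kY_k=c+\frac1{\norm u\norm v}.
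\]
So the $Z_k$ are i.i.d.\ with finite variance, and their law depends only on $\norm u$, $\norm v$ and $c$. By Lemma~\ref{lem} and the hypothesis,
\begin{equation}\label{eq:mean}
2\,\E Z_1\ge\E\,Q_c(X_1,Y_1)=\frac{2-c(r+1/r)}{\norm u\norm v}>0 .
\end{equation}

[Step 2] If $\sum_kZ_k>0$, then
\[
2\,\phi(X)^T\phi(Y)>c\big(\norm{\phi(X)}^2+\norm{\phi(Y)}^2\big)\ge2c\,\norm{\phi(X)}\norm{\phi(Y)},
\]
so $\phi(X)$ and $\phi(Y)$ are nonzero and their cosine exceeds $c$. They are positive multiples of the two outputs. Hence, by Chebyshev's inequality,
\[
\Prob(\text{failure})\le\Prob\Big(\sum_{k=1}^dZ_k\le0\Big)\le\frac1d\cdot\frac{\Var[Z_1]}{(\E Z_1)^2}.\qedhere
\]
\end{proof}

This completes the proof of the main theorem. The rest of the appendix treats the additional statements.

\begin{proof}[Proof of Corollary~\ref{cor}]
For $c<0$, parts (a) and (b) follow from the bound $2\cdot2^{-d}$, so in those parts assume $0\le c<1$.

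(a) Here \eqref{eq:mean} gives $\E Z_1\ge1-c$. Write $Z_1=(1-c)A-B$, where $A=\phi(X_1)^2+\phi(Y_1)^2$ and $B=(\phi(X_1)-\phi(Y_1))^2$. We have $X_1,Y_1\sim\mathcal N(0,2)$ and $X_1-Y_1\sim\mathcal N(0,2(1-c))$, and $\phi$ is $1$-Lipschitz. Therefore
\[
\E A^2\le2\,\E[\phi(X_1)^4+\phi(Y_1)^4]=24,\qquad
\E B^2\le\E(X_1-Y_1)^4=12(1-c)^2 .
\]
As $A,B\ge0$, we get $\E Z_1^2\le(1-c)^2\,\E A^2+\E B^2\le36(1-c)^2\le36(\E Z_1)^2$.

(b) Since $|Z_1|\le X_1^2+Y_1^2$, the function $M(t)=\E e^{-tZ_1}$ is finite near $0$, with $M(0)=1$ and $M'(0)=-\E Z_1<0$. Choose $t>0$ with $\rho:=M(t)<1$. Markov's inequality gives $\Prob(\sum_kZ_k\le0)\le\rho^d$.

(c) The pairs $(X_k,Y_k)$ are still i.i.d.\ and symmetric, with the same second moments, finite fourth moments, and a law independent of $d$. For $c\ge0$, Steps 1 and 2 need nothing more. For $c<0$, failure has probability at most $\Prob(X_1\le0)^d+\Prob(Y_1\le0)^d$. Both bases are below one, because $X_1$ and $Y_1$ are symmetric with positive variance.
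\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Each preactivation is symmetric, so the ReLU halves its second moment. This gives $\E\norm{h^{(l)}(U)}^2=\frac12\big(1+\E\norm{h^{(l-1)}(U)}^2\big)$, and by induction all these means equal $1$. Let
\[
S=\sqrt{d^{(L)}}\,\big(\W^{(L)}h^{(L-1)}(U)+\bb^{(L)}\big)_k ,
\]
and define $T$ in the same way from the same $\Theta$ and an independent copy $U'$ of $U$. Flipping the signs of the last layer shows that $(S,T)$ is symmetric. Moreover,
\[
\E S^2=2,\qquad \E(S-T)^2=\E\norm{h^{(L-1)}(U)-h^{(L-1)}(U')}^2=2(1-\beta).
\]

[Step 1] Given $\Theta$, the variables $S$ and $T$ are i.i.d. Lemma~\ref{lem} for $Q_1(s,t)=-(s-t)^2$ yields
\[
\E\big[\Var[\phi(S)\mid\Theta]\big]=\tfrac12\E(\phi(S)-\phi(T))^2\le\tfrac14\E(S-T)^2=\tfrac12(1-\beta).
\]

[Step 2] We have $\phi(S)=\frac12(S+|S|)$, and $S$ and $|S|$ are uncorrelated by symmetry. Hence $\Var[\phi(S)]\ge\frac14\Var[S]=\frac12$. By the law of total variance,
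\[
\frac{\Var\big[\E[\phi(S)\mid\Theta]\big]}{\Var[\phi(S)]}
=1-\frac{\E\big[\Var[\phi(S)\mid\Theta]\big]}{\Var[\phi(S)]}\ge\beta .
\]
This is the claim, since $\phi(S)=\sqrt{d^{(L)}}\,h^{(L)}(U)_k$.
\end{proof}

\paragraph{The constant in Theorem~\ref{thm:main} cannot be universal.}
Fix $d$, take $u=t^{-2}(1,0)$ and $v=t^{-2}(\cos t,\sin t)$, and let $t\downarrow0$. The hypothesis holds because $r=1$. Let $g,g'$ be the columns of $\sqrt d\,\W$, let $I=\{k:g_k>0\}$, and put $N=|I|\sim\mathrm{Bin}(d,\frac12)$.

Almost surely, for small $t$ the vectors $\phi(X)$ and $\phi(Y)$ are supported on $I$, where they equal $g_I+O(t^2)$ and $g_I+tg'_I+O(t^2)$. If $N\ge1$, the output angle divided by the input angle $t$ therefore tends to $\norm{Pg'_I}/\norm{g_I}$, where $P$ projects onto the orthogonal complement of $g_I$. Given $N$, the squares of the numerator and denominator are independent $\chi^2_{N-1}$ and $\chi^2_N$ variables. By Fatou's lemma,
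\[
\liminf_{t\downarrow0}\Prob(\text{failure})\ge\Prob\big(N\ge1,\ \chi^2_{N-1}>\chi^2_N\big).
\]
By the central limit theorem, the right side tends to $\frac12$ as $d\to\infty$. So no single bound $C/d$ holds for all admissible inputs.

\end{document}
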